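# When Does a Reflection Kernel Density Estimator Need a Pilot?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The estimator of Zhang, Karunamuni, and Jones (1999) mirrors a transformed copy of the sample at the boundary, and chooses the transformation from a pilot estimate. I ask how much the transformation has to know about the density. The answer depends on the tail of the kernel. If the kernel is a finite sum of damped oscillations, as Silverman's spline kernel is, no knowledge is needed. One smooth increasing transformation, rescaled by the bandwidth $h$, then gives the uniform rate $h^s+\sqrt{\log n/(nh)}$ up to the boundary for all densities of Hölder smoothness $s>1$, provided the kernel has order at least $s$. For a symmetric Lipschitz kernel with exponential decay, a transformation that ignores the density can reduce the worst-case bias below order $h$ if and only if the negative of the kernel is, on the half-line, a uniform limit of positive combinations of its shifts. For compactly supported kernels with finitely many sign changes, I find the exact order of the number of transformations among which a pilot must choose to attain the rate above. For densities bounded away from zero, integer $s$ and the rate-optimal bandwidth, this number is of order $h^{-(s-1)}$, and of order $h^{-\lfloor s^2/4\rfloor}$ if the transformations must be monotone.

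**Keywords:** Kernel density estimation, boundary effects, reflection, pilot estimation, uniform convergence.

**JEL Classification:** C13, C14

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn from a density $f$, which is to be estimated on $[0,1]$. Write $I_i=I(0\le X_i\le1)$. The kernel estimator based on the observations in this interval is

$$f_n(x)=\frac1{nh}\sum_{i=1}^n I_i\,K\Big(\frac{x-X_i}{h}\Big).\tag{1.1}$$

Near $0$, part of the kernel falls where there are no data, and the bias does not vanish in general. The reflection method (Schuster, 1985, Cline and Hart, 1991) fills the gap with the points $-X_i$. It needs no information about $f$, but leaves a bias of order $h$.

Zhang, Karunamuni, and Jones (1999, ZKJ) use the points $-g(X_i)$ instead. They obtain bias $O(h^2)$ by fitting $g$ to a pilot estimate of $f'(0)/f(0)$; see also Karunamuni and Alberts (2005), Karunamuni and Zhang (2008) and, for the pilot step, Pinkse and Schurter (2020). Li (2015) proves a uniform rate for this estimator when $f$ is bounded away from zero. Li also derives conditions on $g$ for bias $O(h^3)$ and $O(h^4)$. These involve more and more derivatives of $f$, and Li concludes that pilot estimation of those derivatives is unavoidable.

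Bias of high order is available by other routes. Cowling and Hall (1996) allow kernels of any order and have no separate pilot step, but each of their pseudo-observations is computed from several order statistics and so depends on the rest of the sample. Mynbaev and Martins-Filho (2019) use several fixed reflections with weights of both signs, following Hestenes (1941). Local polynomial estimators attain minimax rates on very general domains (Bertin, Klutchnikoff, and Ouimet, 2025, Bertin and Klutchnikoff, 2026). The rates below are therefore not new in themselves. My question concerns the ZKJ form, in which each observation is reflected once and with weight one: how much must $g$ know about $f$? I am not aware of a lower bound for this problem, or of a transformation that improves on simple reflection without knowing anything.

I give three answers. For kernels made of damped oscillations, a transformation that depends on $h$ but not on $f$ removes the boundary bias to every order that the kernel allows, even where $f$ vanishes (Theorem 1). Among Lipschitz kernels with exponential decay, a condition on the shifts of $K$ decides whether any such transformation beats the order $h$ (Theorem 2). For compactly supported kernels with finitely many sign changes, and densities bounded away from zero, I determine the necessary number of bits of pilot information up to an additive constant (Theorem 3). For Hölder smoothness $s>3$ this number depends on whether $g$ has to be monotone.

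Section 2 states the results and Section 3 concludes. The Appendix contains the proofs.

## 2 Reflection estimators and their pilots

A *transformation* is any Borel map of $[0,\infty)$ into itself. Given transformations $g_1,g_2$, the estimator has the form used by Li (2015),

$$\hat f(x)=f_n(x)+\frac1{nh}\sum_{i=1}^n I_i\left[K\Big(\frac{x+g_1(X_i)}h\Big)+K\Big(\frac{1-x+g_2(1-X_i)}h\Big)\right].\tag{2.1}$$

Fix $s>1$ and $0<c_0<1\le L$, and let $\ell$ be the largest integer smaller than $s$. Let $\mathcal F$ be the set of densities on $\mathbb R$ whose restrictions to $[0,1]$ satisfy

$$|f^{(j)}|\le L\quad(0\le j\le\ell),\qquad |f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{s-\ell}.$$

Let $\mathcal F_+$ consist of those $f\in\mathcal F$ with $f\ge c_0$ on $[0,1]$.

**Assumption A.** *The $X_i$ are independent with common density $f\in\mathcal F$.*

**Assumption B.** *$K$ is symmetric and Lipschitz, and $|K(u)|\le Ce^{-c|u|}$ for some $c,C>0$. Also $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le\ell$.*

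**Assumption C.** *$h\to0$ and $nh/\log n\to\infty$.*

The target rate is

$$r_n=h^s+\sqrt{\frac{\log n}{nh}}.$$

For $h\asymp(\log n/n)^{1/(2s+1)}$ it is the minimax rate in the uniform norm (Khasminskii, 1978).

### 2.1 Kernels that need no pilot

Call $K$ an *exponential polynomial* if

$$K(u)=\sum_{\lambda\in\Lambda}p_\lambda(|u|)\,e^{-\lambda|u|},$$

where $\Lambda$ is a finite subset of $\{\operatorname{Re}\lambda>0\}$ and the $p_\lambda$ are nonzero polynomials. Call it a *damped wave* if, in addition, no $\lambda\in\Lambda$ is real.

The spline kernel $K_m$, whose Fourier transform is $1/(1+\xi^{2m})$, satisfies Assumption B for $s\le2m$. Its exponents solve $\lambda^{2m}=(-1)^{m+1}$, so it is a damped wave exactly when $m$ is even. The first example is the kernel of Silverman (1984),

$$K_2(u)=\tfrac12e^{-|u|/\sqrt2}\sin\big(|u|/\sqrt2+\pi/4\big).$$

It satisfies $K_2(u+\pi\sqrt2)=-e^{-\pi}K_2(u)$ for $u\ge0$. Moving a pseudo-observation further out can thus reverse the sign of its contribution. The difficulty is to exploit this with a single increasing map, which has to use every observation exactly once and in order.

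**Lemma 1.** *Let $K$ be a damped wave and $k\ge0$ an integer. There is an increasing $C^\infty$ diffeomorphism $G$ of $[0,\infty)$, equal to the identity near $0$ and near $\infty$, such that*

$$\int_0^\infty K(t+G(u))\,p(u)\,du=\int_0^\infty K(t+v)\,p(-v)\,dv\tag{2.2}$$

*for all $t\ge0$ and all polynomials $p$ of degree at most $k$.*

*Proof.* See Appendix A.2. □

**Theorem 1.** *Let Assumptions A, B and C hold, and let $K$ be a damped wave. Take $G$ from Lemma 1 with $k\ge\ell$, and put $g_1(y)=g_2(y)=hG(y/h)$.*

*(i) There is a constant $C$ such that, for all large $n$ and all $f\in\mathcal F$,*

$$\sup_{x\in[0,1]}|E\hat f(x)-f(x)|\le Ch^s,\qquad \Pr\Big(\sup_{x\in[0,1]}|\hat f(x)-f(x)|>Cr_n\Big)\le n^{-2}.$$

*In particular, the uniform error is $O(r_n)$ almost surely.*

*(ii) If $s$ is an integer, $k\ge s$ and $f\in C^s[0,1]$, then uniformly in $x\in[0,1]$,*

$$\hat f(x)-f(x)=f_n(x)-Ef_n(x)+\frac{(-h)^s}{s!}f^{(s)}(x)\int u^sK(u)\,du+o(h^s)+O_p\big((nh)^{-1/2}\big).$$

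*Proof.* See Appendix A.3. □

There is no secondary bandwidth and no lower bound on $f$. Part (ii) shows that the interior bias formula holds up to the endpoints, and that the noise added by the reflection is $o_p(r_n)$. The theorem is compatible with the requirement $g''(0)=2f'(0)/f(0)$ of ZKJ and Li, which is derived for a transformation that does not vary with $h$.

Damped waves are plentiful. The real and imaginary parts of $u^je^{-(1+\mathrm i)u}$, $j\ge0$, span a dense subspace of $L^2((0,\infty),e^udu)$, by the uniqueness theorem for Laplace transforms. Moments are continuous functionals on this space. Hence any compactly supported kernel satisfying Assumption B is an $L^2$ limit of damped waves that share any prescribed finite number of its moments.

### 2.2 A criterion for general kernels

From now on I consider the left endpoint and write $\|\cdot\|_*$ for the supremum norm on $[0,1/2]$. The term containing $g_2$ is exponentially small there, whatever $g_2$ is. The smallest worst-case bias available without a pilot is

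$$\beta(h)=\inf_{g_1,g_2}\ \sup_{f\in\mathcal F_+}\|E\hat f-f\|_*,$$

where the transformations are nonrandom and may depend on $h$.

Call $K$ *self-cancelling* if $-K$ is a uniform limit on $[0,\infty)$ of finite sums $\sum_ib_iK(\cdot+v_i)$ with $b_i,v_i\ge0$. Say that $K$ has a *last lobe* if there is $t_0\ge0$ with $K(t_0)\neq0$ and $K(t_0)K(t)\ge0$ for all $t\ge t_0$. Every kernel with finitely many sign changes has a last lobe.

**Theorem 2.** *Let Assumption B hold and let $h\to0$.*

*(i) If $K$ is self-cancelling, then $\beta(h)=o(h)$.*

*(ii) If $K$ is not self-cancelling, then $\beta(h)\asymp h$. Suppose also that Assumptions A and C hold, $r_n=o(h)$ and $f(0)=0<f'(0)$. Then there is $c>0$ such that, with probability tending to one, $\|\hat f-f\|_*\ge ch$ for all $g_1,g_2$ simultaneously.*

*(iii) A kernel with a last lobe is not self-cancelling. An exponential polynomial is self-cancelling if and only if it is a damped wave.*

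*Proof.* See Appendix A.4. □

For exponential polynomials there is thus no middle case: either $\beta(h)=O(h^s)$ or $\beta(h)\asymp h$. The spline kernel $K_m$ can do without a pilot exactly when $m$ is even. Nonnegative, piecewise polynomial and Gaussian-based kernels never can. For these kernels, part (ii) also shows that no pilot, and not even full knowledge of $f$, repairs the estimator at a simple zero of the density.

### 2.3 The size of the pilot for compactly supported kernels

A *pilot of size $N$* consists of a list of $N$ transformations, fixed before the data are seen, and a measurable rule that picks $g_1$ from the list using the whole sample. It passes $\log_2N$ bits to the estimator. Call it *$M$-accurate* if

$$\Pr\big(\|\hat f-f\|_*\le Mr_n\big)\ge\tfrac12\qquad\text{for every }f\in\mathcal F_+.$$

Let $N_n$ be the smallest size of an $M$-accurate pilot. Let $N_n^\uparrow$ be the smallest size when all transformations in the list must be nondecreasing. Write $J$ for the set of odd integers in $[1,\ell]$.

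**Theorem 3.** *Let Assumptions A, B and C hold. Suppose that $K$ has compact support and a last lobe. Then for every sufficiently large fixed $M$,*

$$N_n\asymp1+\frac h{r_n},\qquad N_n^\uparrow\asymp\prod_{j\in J}\Big(1+\frac{h^j}{r_n}\Big).$$

*The lower bound on $N_n$ holds for every kernel that satisfies Assumption B and is not self-cancelling.*

*Proof.* See Appendix A.5. □

At the rate-optimal bandwidth $r_n\asymp h^s$, so

$$N_n\asymp h^{-(s-1)},\qquad N_n^\uparrow\asymp h^{-\sum_{j\in J}(s-j)}.$$

For integer $s$ the last sum equals $\lfloor s^2/4\rfloor$. A monotone transformation has to learn one number for each odd derivative of $f$, which makes Li's conclusion precise. Without monotonicity a single number suffices at every order, namely the ratio of $f(0)$ to a local average of $f$.

For example, take $s=4$. A piecewise polynomial kernel of order four needs about $h^{-4}$ monotone transformations, or $h^{-3}$ arbitrary ones. Silverman's kernel has the same order and needs one.

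## 3 Conclusion

The need for a pilot in the ZKJ method comes from the kernel. It disappears for damped waves, and for the usual compactly supported kernels its size is given by Theorem 3.

The estimator of Theorem 1 can be negative, because its kernel changes sign. By Theorem 2, a nonnegative kernel cannot replace it. I have made no attempt to keep the constants in Lemma 1 small, and I make no claim about finite samples. For self-cancelling kernels that are not damped waves I prove only $\beta(h)=o(h)$, and the exact order remains open.

## A Proofs

Constants $c,C$ may change from line to line. They do not depend on $n$ or $h$, nor on $f$ unless a single density has been fixed. The norm $\|\cdot\|$ is the supremum norm on $[0,\infty)$.

### A.1 Preliminaries

Let $P(y)=\sum_{j\le\ell}a_jy^j$ be the Taylor polynomial of $f$ at $0$, and put $G(u)=g_1(hu)/h$. For $t\ge0$ define

$$R_G(t)=\frac1{nh}\sum_iI_iK\big(t+G(X_i/h)\big),\qquad T_f(t)=\int_0^\infty K(t+v)P(-hv)\,dv,$$

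and, for nonrandom $G$,

$$B_G(t)=ER_G(t)-T_f(t)=\int_0^{1/h}K(t+G(u))f(hu)\,du-T_f(t).$$

Let $R^\circ,T^\circ$ be the corresponding objects at the right endpoint.

Extend $f$ from $[0,1]$ to a function $\bar f$ on $\mathbb R$ by its two endpoint Taylor polynomials. Then $\bar f^{(\ell)}$ is Hölder on $\mathbb R$, so Assumption B gives, uniformly on $[0,1]$,

$$Ef_n(x)+T_f\Big(\frac xh\Big)+T^\circ\Big(\frac{1-x}h\Big)=\int K(u)\bar f(x-hu)\,du=f(x)+O(h^s).\tag{A.1}$$

For $t\ge1/(2h)$, all four functions $R_G,T_f,R^\circ,T^\circ$ are $O(h^{-1}e^{-c/(2h)})$, whatever the transformations. Consequently

$$\|E\hat f-f\|_*=\|B_G\|+O(h^s),\qquad \|\hat f-f\|_*=\|R_G-T_f\|+O\big(h^s+\|f_n-Ef_n\|_*\big).\tag{A.2}$$

For a bounded Borel function $q$ on $[0,1]$, put $Z(q)=(nh)^{-1}\sum_iI_iq(X_i)$ and $V(q)=EZ(|q|)$. Let $\delta_n=\log n/(nh)$.

**Lemma 2.** *Let Assumptions A and C hold and fix $C_1$. Consider at most $n^{C_1}$ families $(q_t)_{0\le t\le1/h}$ with $|q_t|\le C_1$ and $|q_t-q_{t'}|\le C_1|t-t'|$. For large $n$, with probability at least $1-n^{-3}$, every member $q$ of every family satisfies*

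$$|Z(q)-EZ(q)|\le C\big(\sqrt{V(q)\delta_n}+\delta_n\big).\tag{A.3}$$

*On this event the deviation is $O(r_n)$ if $V(q)=O(1)$. It is also $O(r_n)$ if $q$ has constant sign and $Z(q)=O(1)$.*

*Proof.* The variance of $\sum_iI_iq(X_i)$ is at most $C_1nhV(q)$. Bernstein's inequality and a union bound give (A.3) for $t$ in a grid of mesh $n^{-2}$. Between grid points, $Z$, $EZ$ and $V$ change by $O(n^{-2}h^{-1})=O(\delta_n)$. If $q$ has constant sign, then $V(q)=|EZ(q)|$, so (A.3) and $Z(q)=O(1)$ force $V(q)=O(1)$. □

In particular, $\sup_{[0,1]}|f_n-Ef_n|\le Cr_n$ with probability at least $1-n^{-3}$.

### A.2 Proof of Lemma 1

On $[0,\infty)$, $K$ solves a real linear differential equation with constant coefficients. Hence $K(u)=\mathbf y^\top S(u)\mathbf z$, where $S(u)=e^{uA}$ and $A$ is a real matrix with eigenvalues $-\lambda$, $\lambda\in\Lambda$. Let $\mathcal A$ be the real span of the matrices $S(v)$, $v\ge0$. It is the algebra of real polynomials in $A$, and multiplication by $A$ is a bijection of it.

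For a smooth function $\phi$ of at most linear growth with $\phi(0)=0$, put

$$m_j(\phi)=\int_0^\infty S(v)\phi(v)^j\phi'(v)\,dv=-\frac A{j+1}\int_0^\infty S(v)\phi(v)^{j+1}\,dv\in\mathcal A.\tag{A.4}$$

I construct $\phi=G^{-1}$. Since $S(t+v)=S(t)S(v)$, identity (2.2) follows from

$$m_j(\phi)=Y_j:=\int_0^\infty S(v)(-v)^j\,dv,\qquad 0\le j\le k.\tag{A.5}$$

*Step 1: positive relations.* I claim that, for arbitrarily large $\Delta$, every real multiple of the identity matrix is a finite nonnegative combination of $S(\Delta),S(2\Delta),\dots$. This is a case of Poincaré's (1883) theorem on multiples of a polynomial, and the proof is short.

Outside a countable set of values of $\Delta$, no $e^{-\lambda\Delta}$ is real. The characteristic polynomial of $S(\Delta)$ is then a product of factors $(z-\zeta)(z-\bar\zeta)$ with $\zeta$ nonreal. Choose $m\ge1$ with $\operatorname{Re}\zeta^m\le0$. The factor divides $z^{2m}-2(\operatorname{Re}\zeta^m)z^m+|\zeta|^{2m}$, which has nonnegative coefficients and a positive constant term. Multiplying these polynomials and applying the Cayley–Hamilton theorem gives

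$$-\mathrm{Id}=\sum_{i\ge1}b_iS(i\Delta),\qquad b_i\ge0.\tag{A.6}$$

Squaring gives such a representation of $\mathrm{Id}$, and the claim follows.

*Step 2: blocks.* A *ramp* is a smooth nondecreasing function $\phi$ on $[0,\infty)$ that vanishes at $0$ and is eventually equal to a constant $|\phi|$. A *block* is a ramp that vanishes near $0$; I extend it by zero to the left. A block has *order $j$* if $m_i(\phi)=0$ for all $i<j$. A block $\chi$ *follows* a ramp $\phi$ if, for some $v_0$, $\phi$ is constant on $[v_0,\infty)$ and $\chi$ vanishes on $[0,v_0]$. For $a,\tau\ge0$ and $\chi$ following $\phi$,

$$m_j\big(a\chi(\cdot-\tau)\big)=a^{j+1}S(\tau)m_j(\chi),\qquad m_j(\phi+\chi)=m_j(\phi)+\sum_{i\le j}\binom ji|\phi|^{j-i}m_i(\chi).\tag{A.7}$$

Thus scaling and shifting preserve the order. Also, appending a block of order $j$ leaves $m_0,\dots,m_{j-1}$ unchanged and acts additively on $m_j$.

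Let $\phi$ be a block of order $j$ and let $\alpha\in\mathbb R$. Take $\Delta$ large, write $\alpha\,\mathrm{Id}=\sum_{i\ge1}b_iS(i\Delta)$ as in Step 1, and put

$$\chi=\sum_{i\ge1}b_i^{1/(j+1)}\phi(\cdot-i\Delta).$$

Each term follows the sum of the preceding ones. By (A.7), $\chi$ is a block of order $j$ with $m_j(\chi)=\alpha\,m_j(\phi)$, and it starts as far to the right as desired. This has two consequences.

First, the set $\mathcal M_j$ of values of $m_j$ on blocks of order $j$ is a linear space, and each of its elements is attained by blocks starting arbitrarily far to the right. Second, for $\alpha=-1$ the block $\phi+\chi$ has order $j+1$, so there are nonzero blocks of every order. This recursion is modelled on the Prouhet–Thue–Morse construction (see Allouche and Shallit, 1999).

*Step 3: $\mathcal M_j=\mathcal A$ for every $j$.* Steep blocks show that each $S(v)$ lies in the closure of the linear space $\mathcal M_0$. So $\mathcal M_0=\mathcal A$.

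Now let $Y\in\mathcal M_j$. Choose a block $\phi$ of order $j$ with $m_j(\phi)=-Y$. Choose a nonzero block $\omega$ of order $j+2$ following $\phi$, and a block $\chi$ of order $j$ following $\omega$ with $m_j(\chi)=Y$. For each $a>0$, the block $\phi+a\omega+\chi$ has order $j+1$, and (A.7) gives

$$m_{j+1}(\phi+a\omega+\chi)=m_{j+1}(\phi)+m_{j+1}(\chi)+(j+1)\big(|\phi|+a|\omega|\big)Y.$$

Subtracting the values for two different $a$ shows that $Y\in\mathcal M_{j+1}$.

*Step 4: matching.* Fix $\rho>\max_{\lambda,\lambda'\in\Lambda}|\lambda-\lambda'|$. Start from a ramp that equals $v$ on $[0,1]$, equals $e^{\rho v}$ on $[2,3]$, and has positive derivative on $[0,3]$. For $j=0,1,\dots,k$ in turn, append a block of order $j$ that makes $m_j$ equal to $Y_j$. This is possible by Step 3 and does not disturb the earlier equations. The result is a ramp $\phi_1$ satisfying (A.5).

*Step 5: making the map invertible.* For small $\varepsilon>0$, choose a smooth function $\zeta_\varepsilon$ that vanishes on $[0,3]$, has positive derivative on $(3,\infty)$, is at most $\varepsilon$ on $[0,1/\varepsilon]$, and equals $v-|\phi_1|$ for $v\ge2/\varepsilon$. Then $\phi_1+\zeta_\varepsilon$ has positive derivative everywhere and is the identity near $0$ and near $\infty$. Since $\zeta_\varepsilon(v)\le1+2v$, (A.4) and dominated convergence give $m_j(\phi_1+\zeta_\varepsilon)\to Y_j$ as $\varepsilon\to0$.

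Adding $\eta\in C_c^\infty(2,3)$ changes $(m_0,\dots,m_k)$ by an amount $\Psi(\eta)$ that does not depend on $\varepsilon$. By (A.4), the derivative of $\Psi$ at zero is

$$\eta\mapsto\Big(-A\int S(v)e^{j\rho v}\eta(v)\,dv\Big)_{0\le j\le k}.$$

This map is onto $\mathcal A^{k+1}$. Otherwise there would be linear functionals $L_j$ on $\mathcal A$, not all zero, with $\sum_je^{j\rho v}L_j(AS(v))=0$ on $(2,3)$. By the choice of $\rho$, the summands are exponential polynomials with disjoint sets of exponents. Each would vanish identically, which forces every $L_j=0$.

Restrict $\Psi$ to a finite-dimensional subspace on which its derivative is bijective. The inverse function theorem provides $\eta_\varepsilon\to0$ in this subspace such that $\phi=\phi_1+\zeta_\varepsilon+\eta_\varepsilon$ satisfies (A.5). For small $\varepsilon$, $\phi'$ is still positive, and $G=\phi^{-1}$ has all the required properties. □

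### A.3 Proof of Theorem 1

Since $G$ is the identity near $\infty$, $|K(t+G(u))|\le Ce^{-cu}$ for all $t,u\ge0$. Moreover $|f(hu)-P(hu)|\le C(hu)^s$ for $u\le1/h$. Therefore

$$ER_G(t)=\int_0^\infty K(t+G(u))P(hu)\,du+O(h^s)=T_f(t)+O(h^s),$$

where the last step is (2.2). The same holds at the right endpoint, and (A.1) gives the bias bound. The quantity $V$ is bounded for each of the three terms of (2.1), so Lemma 2 gives the probability bound. The almost sure statement follows from the Borel–Cantelli lemma.

For (ii), repeat the argument with Taylor polynomials of degree $s$. The remainder above becomes $o(h^s)$. The extension $\bar f$ now has a uniformly continuous derivative of order $s$, so the right side of (A.1) becomes $f(x)+\frac{(-h)^s}{s!}f^{(s)}(x)\int u^sK+o(h^s)$. Finally,

$$R_G(t)=\mathbf y^\top S(t)\Big[\frac1{nh}\sum_iI_iS\big(G(X_i/h)\big)\Big]\mathbf z.$$

The matrix in brackets does not depend on $t$, its entries have variance $O(1/(nh))$, and $S(t)$ is bounded. Hence $\|R_G-ER_G\|=O_p((nh)^{-1/2})$, and likewise for $R^\circ$. □

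### A.4 Proof of Theorem 2

Let $\mathcal C$ be the closed convex cone in $C_0[0,\infty)$ generated by the functions $K(\cdot+v)$, $v\ge0$. The kernel is self-cancelling exactly when $-K\in\mathcal C$.

*Part (i).* The cone is invariant under the shifts by $v\ge0$. So it contains every $-K(\cdot+v)$ and is a linear space. In particular it contains $-2W$, where $W(t)=\int_0^\infty K(t+v)v\,dv$. Given $\varepsilon>0$, choose finitely many distinct $v_i\ge0$ and weights $b_i>0$ with

$$\Big\|\sum_ib_iK(\cdot+v_i)+2W\Big\|<\varepsilon.$$

For large $U$, the intervals $D_i=[v_i,v_i+b_i/U)$ and $D_i+U$ are all disjoint. Let $G$ exchange $D_i$ with $D_i+U$ by translation, and let it be the identity elsewhere. Then $G$ is its own inverse and preserves Lebesgue measure. So (2.2) holds for constants, and

$$\int_0^\infty K(t+G(u))u\,du=W(t)+U\sum_i\int_{D_i}\big[K(t+v)-K(t+v+U)\big]\,dv.$$

As $U\to\infty$, the right side converges uniformly to $W+\sum_ib_iK(\cdot+v_i)$. Fix $U$ so that it is within $2\varepsilon$ of $-W$. A first-order Taylor expansion then gives $\|B_G\|\le2L\varepsilon h+C_\varepsilon h^{\min(s,2)}$ for all $f\in\mathcal F$. By (A.2), $\limsup\beta(h)/h\le2L\varepsilon$.

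*Part (ii).* By the Hahn–Banach theorem, $-K\notin\mathcal C$ if and only if there is a finite signed measure $\sigma$ on $[0,\infty)$ such that

$$\psi(v):=\int K(t+v)\,\sigma(dt)\ge0\quad\text{for all }v\ge0,\qquad\psi(0)>0.\tag{A.8}$$

The function $\psi$ is continuous and decays exponentially, so $\nu:=\int_0^\infty v\psi(v)\,dv$ is finite and positive.

Fix $\gamma\in(c_0,1)$. There is $\varepsilon_0>0$ such that, for every $\theta\in[-\varepsilon_0,\varepsilon_0]^J$, the polynomial $\gamma+\sum_{j\in J}\theta_jx^j$ is the restriction to $[0,1]$ of a density $f_\theta\in\mathcal F_+$. Write $B_G^\theta$ for the corresponding $B_G$. Because every $j\in J$ is odd,

$$B^\theta_G(t)-B_G^{\theta'}(t)=\sum_{j\in J}(\theta_j-\theta_j')h^j\left[\int_0^{1/h}K(t+G(u))u^j\,du+\int_0^\infty K(t+v)v^j\,dv\right].\tag{A.9}$$

Suppose that $\theta$ and $\theta'$ differ only in the first coordinate. Integrating against $\sigma$ and using $\psi\ge0$ gives, for every $G$,

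$$\Big|\int\big(B_G^\theta-B_G^{\theta'}\big)\,d\sigma\Big|\ge\nu h\,|\theta_1-\theta_1'|.\tag{A.10}$$

With (A.2) this yields $\beta(h)\ge ch$. Simple reflection yields $\beta(h)\le Ch$.

If $f(0)=0<f'(0)$, then $\int T_f\,d\sigma=-\nu f'(0)h+O(h^2)$. On the other hand, $\int R_G\,d\sigma\ge0$ for every $G$ and every sample. So $\|R_G-T_f\|\ge ch$, and the last assertion follows from (A.2) and Lemma 2.

*Part (iii).* If $K$ has a last lobe, then $K(t_0)$ times the point mass at $t_0$ satisfies (A.8). If $K$ is a damped wave, (A.6) shows that it is self-cancelling.

Finally, let $K$ be an exponential polynomial with a real exponent $\lambda$. The span of the functions $K(t+\cdot)$, $t\ge0$, on $[0,\infty)$ is finite-dimensional and shift invariant, hence closed under differentiation. A suitable real polynomial in $d/dv$ maps $K$ to $e^{-\lambda v}$. So (A.8) holds with $\psi(v)=e^{-\lambda v}$ and a finitely supported $\sigma$. □

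### A.5 Proof of Theorem 3

Both claimed orders are at most $n^\ell$ for large $n$. In the lower bounds I may therefore assume $N\le n^\ell$, so that Lemma 2 applies to the whole list.

*Lower bound on $N_n$.* Suppose only that $K$ is not self-cancelling. Take $\sigma,\psi$ from (A.8) and an $M$-accurate pilot of size $N$. Fix $\theta$. Apply Lemma 2 under $f_\theta$ to $f_n$ and to the nonnegative functions $\psi(G(\cdot/h))$, with $G$ in the list.

The event in that lemma meets the event $\{\|\hat f-f_\theta\|_*\le Mr_n\}$. At an outcome in both, the selected $G$ satisfies $\|R_G-T_{f_\theta}\|\le Cr_n$ by (A.2). So $\int R_G\,d\sigma=Z(\psi(G(\cdot/h)))$ is bounded, and by Lemma 2 it is within $Cr_n$ of its mean for that fixed $G$. Thus, for each $\theta$, the list contains a $G$ with

$$\Big|\int B^\theta_G\,d\sigma\Big|\le Cr_n.$$

Let only $\theta_1$ vary. By (A.10), the values of $\theta_1$ that share one $G$ lie in an interval of length $Cr_n/h$. Hence $N\ge c\max(1,h/r_n)$.

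*Lower bound on $N_n^\uparrow$.* From here on $K$ has compact support. Rescaling $K$ and $h$ changes only constants, so I assume that the largest point of the support is $1$. Let $t_0<1$ be as in the definition of a last lobe. For $t\in[t_0,1]$, the function $K(t+\cdot)$ has constant sign on $[0,\infty)$. The preceding argument, applied to these functions, shows that for each $\theta$ the list contains a $G$ with

$$\sup_{t_0\le t\le1}|B_G^\theta(t)|\le Cr_n.\tag{A.11}$$

I claim that there is $C'$ such that, for large $n$, any nondecreasing $G$ satisfying (A.11) for both $\theta$ and $\theta'$ has

$$D:=\max_{j\in J}|\theta_j-\theta_j'|h^j\le C'r_n.$$

Given the claim, the cube $[-\varepsilon_0,\varepsilon_0]^J$ is covered by $N$ boxes with sides at most $\min(2\varepsilon_0,C'r_n/h^j)$. Comparing volumes proves the lower bound.

Suppose that the claim fails. Along a subsequence there are then $G,\theta,\theta'$, depending on $n$, with $D/r_n\to\infty$ and $(\theta_j-\theta_j')h^j/D\to\alpha_j$, where $\max_j|\alpha_j|=1$.

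Put $\delta=1-t_0$ and $\kappa(w)=|K(1-w)|$ for $w\le\delta$. The function $\kappa$ is continuous, vanishes for $w\le0$, and has $\int_0^w\kappa>0$ for every $w>0$. Let $\mu_n$ be the image under $G$ of the measure $f_\theta(hu)\,du$ on $[0,1/h]$. By (A.11),

$$\int\kappa(w-v)\,\mu_n(dv)\longrightarrow\gamma\int_0^\infty\kappa(w-v)\,dv\quad\text{uniformly in }w\in[0,\delta].$$

Integrating over $w$ shows that $\mu_n[0,v]$ is bounded for each $v<\delta$. Let $\mu$ be any vague limit point on $[0,\delta)$, and put $F(v)=\mu[0,v]-\gamma v$. Passing to the limit and integrating once gives $\int_0^w\kappa(w-v)F(v)\,dv=0$ for $w<\delta$.

Titchmarsh's (1926) theorem states that if the convolution of two locally integrable functions on $[0,\delta)$ vanishes there, and $0$ belongs to the support of one of them, then the other vanishes almost everywhere on $[0,\delta)$. Hence $F=0$, and so $\mu_n[0,v]\to\gamma v$ for every $v<\delta$.

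Because $G$ is nondecreasing, $\{u\le1/h:G(u)\le v\}$ is an initial interval. Its length is bounded, since $f_\theta\ge c_0$. It tends to $v$, since $f_\theta(hu)\to\gamma$ locally uniformly. Therefore $G(u)\to u$ for $0<u<\delta$. Also, for each $w<\delta$, eventually $G>w$ on $[\delta,1/h]$.

Now divide (A.9) by $D$, take $t=1-w$, and use dominated convergence. This gives

$$2\int_0^w\kappa(w-v)\sum_{j\in J}\alpha_jv^j\,dv=0\qquad\text{for all }w<\delta.$$

For small $w$, the nonzero polynomial in the integrand has a strict constant sign on $(0,w)$. This contradiction proves the claim.

*Pilot estimates.* Choose polynomials $\pi_j$ with $\int_0^1\pi_j(u)u^i\,du=I(i=j)$ for $0\le i,j\le\ell$, and put

$$\hat a_j=\frac1{nh^{j+1}}\sum_iI(0\le X_i\le h)\,\pi_j(X_i/h).$$

Project $\hat a$ on the box $[c_0,L]\times[-L,L]^\ell$, which contains the Taylor coefficients $a$ of every $f\in\mathcal F_+$. By Taylor's theorem and Lemma 2, with probability at least $1-n^{-3}$,

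$$|\hat a_j-a_j|\le Cr_n/h^j,\qquad0\le j\le\ell.\tag{A.12}$$

I now construct two lists, each with a rule that selects a member satisfying $\|B_G\|\le Cr_n$ on the event (A.12). For all members, $K(t+G(u))$ will vanish when $u$ exceeds a fixed constant. Lemma 2 then gives $\|R_G-ER_G\|\le Cr_n$ for all members simultaneously. By (A.2), the pilots are $M$-accurate for large $M$, in fact with probability tending to one.

*Upper bound on $N_n^\uparrow$.* For $a$ in the box, let $Q(y)=\int_0^yP$. Since $a_0\ge c_0$, the implicit function theorem shows that

$$Q(w-e)+Q(-w-e)=0$$

has a unique small solution $e(w)$ near $w=0$. It is analytic and even, with $e(0)=0$. For $j\in J$, let $\vartheta_j(a)$ be its coefficient of $w^{j+1}$.

Changing $a_i$ changes $e$ by $O(w^{i+1})$. So $\vartheta_j$ is a smooth function of $a_0,\dots,a_j$ only, and (A.12) implies $|\vartheta_j(\hat a)-\vartheta_j(a)|\le Cr_n/h^j$.

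Let $\Theta$ be a cube containing all vectors $\vartheta(a)$. For $\vartheta\in\Theta$ put $e_\vartheta(w)=\chi(w)\sum_{j\in J}\vartheta_jw^{j+1}$. Here $\chi$ is a smooth cutoff, equal to one near $0$, with support so small that $|e_\vartheta'|\le1/2$ for all $\vartheta\in\Theta$. Define a smooth increasing transformation by

$$g_\vartheta\big(w-e_\vartheta(w)\big)=w+e_\vartheta(w),\qquad w\ge0.$$

Substitute $hu=w-e_\vartheta(w)$ in $ER_G$ and $hv=w+e_\vartheta(w)$ in $T_f$. Only $w\le2h$ contributes, and

$$B_G(t)=\frac1h\int_0^{2h}K\Big(t+\frac{w+e_\vartheta(w)}h\Big)\,\frac{d}{dw}\Big[Q\big(w-e_\vartheta(w)\big)+Q\big(-w-e_\vartheta(w)\big)\Big]\,dw+O(h^s).$$

Near $0$, the expression in square brackets is a polynomial in $w$ with bounded coefficients. At $\vartheta=\vartheta(a)$ it vanishes to order $\ell+2$. Its partial derivative in $\vartheta_j$ is $w^{j+1}$ times a polynomial with bounded coefficients. Hence

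$$\|B_G\|\le C\Big(h^s+\sum_{j\in J}|\vartheta_j-\vartheta_j(a)|\,h^j\Big).$$

Take for the list a grid in $\Theta$ with mesh $r_n/h^j$ in coordinate $j$, and select the grid point nearest to $\vartheta(\hat a)$. This list has $O\big(\prod_{j\in J}(1+h^j/r_n)\big)$ members.

*Upper bound on $N_n$.* Let $y_0<\dots<y_\ell$ be the Gauss–Legendre nodes of $[0,1]$, with weights $\omega_i>0$. Let $H$ be a large constant. For $v\in[0,1]$, $\tau\in[1/2,2]$ and a polynomial $p$, put

$$\mathcal L_{v,\tau}(p)=p(-v)-p(0)+\frac\tau H\int_0^Hp(u)\,du.$$

Let $l_i(\cdot\,;z)$ be the Lagrange basis for distinct nodes $z=(z_0,\dots,z_\ell)$. Consider the differential equations

$$z_i'(v)=\mathcal L_{v,\tau}\big(l_i(\cdot\,;z(v))\big),\qquad z_i(0)=Hy_i.$$

As long as $\max_i|z_i-Hy_i|\le4$, rescaling by $H$ shows that the right side equals $\tau\omega_i+O(1/H)$. For large $H$ it therefore lies in $(0,3)$. So the solution exists on $[0,1]$, and the $z_i$ are strictly increasing with disjoint ranges in $(0,H)$.

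Define $G_\tau(z_i(v))=v$, and put $G_\tau=1$ outside these ranges. Since $K(t+1)=0$ for $t\ge0$, every $p$ of degree at most $\ell$ satisfies

$$\int_0^\infty K(t+G_\tau(u))p(u)\,du=\int_0^1K(t+v)\sum_ip(z_i(v))z_i'(v)\,dv=\int_0^1K(t+v)\,\mathcal L_{v,\tau}(p)\,dv.$$

Taking $p(u)=P(hu)$ gives

$$B_{G_\tau}(t)=(\tau\bar a-a_0)\int_0^1K(t+v)\,dv+O(h^s),\qquad\bar a=\sum_{j\le\ell}\frac{a_j(Hh)^j}{j+1}.$$

The ideal parameter $\tau(a)=a_0/\bar a$ lies in $[1-Ch,1+Ch]$ for every $a$ in the box. By (A.12), $|\tau(\hat a)-\tau(a)|\le Cr_n$. Take for the list a grid of mesh $r_n$ in this interval, and select the grid point nearest to $\tau(\hat a)$. This list has $O(1+h/r_n)$ members, which completes the proof. □
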